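# Unroll Collapse with Existential Quantifiers Costs a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura and Tatsuta decide entailments of symbolic heaps with Presburger arithmetic by two methods. Their translation into Presburger arithmetic allows existential quantifiers but no lists. Their unroll collapse shortens lists to at most three cells but allows no existential quantifiers. This paper determines the cost of extending both methods to *local* entailments, which combine arrays, lists and existential quantifiers. In a local entailment, array sizes are not quantified. Moreover, in disjuncts with lists, arithmetic on quantified variables is confined to array bounds, unary Presburger constraints, and order comparisons along a chain of points-to atoms. With $k$ free variables, both methods extend at $(k+O(1))$-fold exponential cost, and we construct examples showing that this height is optimal up to an additive constant. The lower bounds are unconditional. They concern unrolling depths that remain correct when a pure condition is added to the antecedent, and translations that are correct for each store. Validity of local entailments is nevertheless decidable in elementary time.

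## 1. Introduction

Verifiers based on separation logic reduce their proof obligations to entailments between symbolic heaps. For low-level programs, these entailments involve arrays, pointer arithmetic and linked lists. They also need existential quantifiers to mention cells that no program variable names.

Kimura and Tatsuta [9] proved two decidability theorems in this setting. The first concerns list-free entailments in which the sizes of arrays in the succedent are not quantified. It is proved by a translation into Presburger arithmetic. The second concerns quantifier-free entailments with arrays and singly- and doubly-linked lists. It extends the *unroll collapse* of Berdine et al. [3]: only antecedent lists of at most three cells need to be checked, whatever the pure part says. Kimura and Tatsuta exclude existential quantifiers from the second theorem because unroll collapse then fails.

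We ask whether a larger unrolling depth repairs the failure, and how large it must be. With unrestricted arithmetic on quantified variables, no finite depth suffices (Example 2.3). We therefore study *local* entailments. They keep the size condition of [9]. In disjuncts with lists, a quantified variable may be repeated freely, may be constrained by any Presburger formula in itself and the free variables, and may be compared with variables in the same chain of points-to atoms. For cells with two fields, this class contains both classes of [9].

Our first result is a lower bound (Theorem 3.3). There are local entailments with $k$ free variables whose unrolling depth is $k$-fold exponential. Every Presburger formula describing the stores at which they hold has $(k-O(1))$-fold exponential size. The antecedent is just $\mathrm{ls}(1,0)$, and the number of quantifiers per disjunct is bounded by a constant.

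The key idea is to obtain negation from the pigeonhole principle. A local disjunct cannot say that two distant data differ. Suppose, however, that a counter-model is forced to enumerate all of $1,\dots,x$ without repetition. Then two numbers in this range differ exactly when they occur at different places in the enumeration, and a local disjunct can say this. That suffices to force a binary counter with $x$ digits, which in turn exhausts an exponentially larger range.

Our second result is the matching upper bound (Theorem 6.2). Every local entailment with $k$ free variables has an unrolling depth and a translation that are at most $(k+O(1))$-fold exponential. The reason is that linear forms in $k$ variables take at most $k$ widely separated large magnitudes, and each magnitude costs one exponential. If we may also change the store, the same argument decides validity in elementary time (Theorem 6.3). Thus the tower is a limit of the two methods, and not of the validity problem.

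As for related work, Brotherston et al. [4] decide list-free array entailments under a different restriction on quantifiers. Su et al. [12] treat quantifier-free entailments with arrays and lists of memory chunks. Antonopoulos et al. [1] treat lists with existential quantifiers but without arithmetic. Echenim and Peltier [7] show that user-defined predicates with very weak arithmetic give undecidability. The restriction of data comparisons to short distances is due to Bansal et al. [2], whose logic has no arrays or pointer arithmetic. Non-elementary bounds are known for separation logics with unrestricted negation [5], which symbolic heaps lack. We know of no earlier non-elementary bound on unrolling or translation for a decidable class of symbolic heaps with these fixed predicates.

Our proofs borrow three standard ideas: nested counters from Stockmeyer [13], induction on the number of small quantities from Rackoff [11], and the description of a data sequence by order types of windows, as in [6].

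Section 2 gives the definitions, and Section 3 proves the lower bound. Section 4 analyzes stores and arrays. Section 5 shortens lists. Section 6 derives the upper bounds, and Section 7 concludes.

## 2. Symbolic Heaps with Arrays, Lists and Quantifiers

This section recalls the logic of [9], and defines local entailments and the two costs that we measure.

### 2.1 Syntax and Semantics

Terms are sums of variables and natural numbers. A symbolic heap has the form $\exists\vec y(\Pi\land\Sigma)$, where $\Pi$ is a Presburger formula and
$$\Sigma ::= \mathrm{Emp}\mid t\mapsto(t,t)\mid \mathrm{Arr}(t,t)\mid \mathrm{ls}(t,t)\mid \mathrm{dll}(t,t,t,t)\mid \Sigma*\Sigma .$$
By *quantified variables* we mean those in $\vec y$.

A store $s$ maps variables to $\mathbb N$. A heap $h$ is a finite map from $\mathbb N\setminus\{0\}$ to $\mathbb N^2$. The *entries* of a cell are its address and its two fields. The connective $*$ splits the heap into disjoint parts, and $\mathrm{Emp}$ describes the empty heap. With terms evaluated by $s$, the other atoms mean the following.

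- $t\mapsto(u,v)$ describes one cell, at address $t$, with fields $u,v$.
- $\mathrm{Arr}(t,u)$ says that $t\le u$ and the domain is $[t,u]$.
- $\mathrm{ls}(t,u)$ says that the domain consists of distinct addresses $a_1,\dots,a_l$ with $l\ge0$, that the first field of $a_i$ is $a_{i+1}$, and that $a_1=t$ and $a_{l+1}=u$.
- $\mathrm{dll}(t,u,v,w)$ says in addition that the second field of $a_i$ is $a_{i-1}$, where $a_0=w$ and $a_l=v$.

An entailment $E$ has the form $\varphi\vdash\psi_1,\dots,\psi_r$, where $\varphi$ has no quantified variables. A *counter-model at $s$* is a heap $h$ such that $(s,h)$ satisfies $\varphi$ and none of the disjuncts $\psi_i$. The entailment is valid if it has no counter-model at any store.

We write $|E|$ for the size of $E$, and put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. *Elementary* means bounded by $\exp_c$ of the input size for an absolute constant $c$. Our only external tool is quantifier elimination: any Presburger formula can be converted in elementary time into an equivalent Boolean combination of linear inequalities and congruences [8, 10].

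### 2.2 Local Entailments

A *chain* of a spatial formula is a sequence of distinct atoms in it of the form
$$t_1\mapsto(t_2,u_1),\quad t_2\mapsto(t_3,u_2),\quad\dots,\quad t_l\mapsto(t_{l+1},u_l).$$

**Definition 2.1.** An entailment is *local* if every disjunct $\exists\vec y(\Pi\land\Sigma)$ satisfies (S), and every disjunct containing a list atom also satisfies (L1) and (L2).

- **(S)** For each $\mathrm{Arr}(t,t')$ in $\Sigma$, the *width* $t'-t$ does not depend on $\vec y$.
- **(L1)** Each argument of an atom of $\Sigma$, except the right end of an array, is a variable of $\vec y$ or contains none.
- **(L2)** $\Pi$ is a Boolean combination of Presburger formulas in which at most one variable of $\vec y$ is free, and of comparisons $y<z$ and $y=z$ between quantified variables that occur in a common chain.

Condition (S) is the size condition of [9, Theorem 3.4]. The quantifier-free entailments of [9, Theorem 8.1] are trivially local. A further example of a permitted disjunct is
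$$\exists pp'p''yz\,\bigl(z<y\land \mathrm{ls}(x,p)*p\mapsto(p',y)*p'\mapsto(p'',z)*\mathrm{ls}(p'',0)\bigr),$$
which says that a list is not sorted.

### 2.3 Unrolling Depth and Translations

A counter-model has *depth at most $K$* if it satisfies $\varphi$ with at most $K$ cells in each list atom.

**Definition 2.2.** The *unrolling depth* $K(E)$ is the least $K$ such that, whenever $E$ has a counter-model at a store, it has one of depth at most $K$ at that store. A *translation* of $E$ is a Presburger formula, over the free variables of $E$, that holds exactly at the stores where $E$ has no counter-model.

A pure formula can fix the values of all free variables. Hence $K(E)$ is the least depth of unrolling that suffices for $E$ whatever pure formula is added to its antecedent. Propositions 6.1 and 6.2 of [9] give $K(E)\le3$ for quantifier-free $E$. A translation is the weakest pure assumption that makes $E$ valid.

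**Example 2.3.** Comparisons in (L2) cannot be extended to include the successor. Consider
$$\mathrm{ls}(1,x)\vdash\exists yzw\,\bigl(z\ne y+1\land \mathrm{ls}(1,y)*y\mapsto(z,w)*\mathrm{ls}(z,x)\bigr).$$
For $x\ge1$, its counter-models are the lists that visit $1,\dots,x-1$ in order. So it has no finite unrolling depth.

## 3. Lower Bound

This section constructs local entailments $E_{k,N}$, for $k,N\ge1$, with antecedent $\mathrm{ls}(1,0)$ and free variables $x_1,\dots,x_k$. We write $x_0$ for the constant $N$.

### 3.1 Forbidden Patterns

A model of $\mathrm{ls}(1,0)$ is a nonempty list. Its *word* is the sequence of its second fields. We want the word to be a sequence of *records*
$$(0,\ \mathit{lev},\ \mathit{id},\ \mathit{pos},\ \mathit{end},\ \mathit{bit},\ \mathit{car}).$$
Here $\mathit{id}$ and $\mathit{pos}$ are positive, the level $\mathit{lev}$ lies in $[0,k]$, and the last three components are bits. Levels and bits are stored increased by one, so that $0$ occurs only at the start of a record.

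A word lacks this format exactly when one of the following happens: it does not start with $0$; some $0$ is followed by fewer than six numbers; one of the six numbers after a $0$ is out of range; or the seventh number after a $0$ is nonzero. Each case is described by disjuncts with one chain of at most eight atoms, list segments before and after it as needed, and comparisons with constants. We put these disjuncts into the succedent.

Write $r+1$ for the record after $r$. A *pattern* asserts that there are at most six records satisfying a positive Boolean combination of:

1. the conditions $r<r'$, $r'=r+1$, "$r$ is first" and "$r$ is last";
2. comparisons of one component with a constant or a free variable;
3. equalities between components;
4. the condition $\mathit{id}(r)\ne\mathit{id}(r+1)$.

**Lemma 3.1.** On models of $\mathrm{ls}(1,0)$ whose words are sequences of records, each pattern is equivalent to a disjunction of symbolic heaps satisfying (S), (L1) and (L2). Each disjunct has $O(1)$ quantified variables, and the number of disjuncts is bounded in terms of the number of conditions in the pattern.

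*Proof.* Take a disjunctive normal form, and split each case according to the order of the records, identifying those that coincide. Represent each record by seven points-to atoms, the first with datum $0$. Put records that are required to be adjacent into one chain. Join the chains in order by list segments, beginning at $1$ and ending at $0$. Omit the first or last segment if a record is required to be first or last.

Express equalities by repeating a variable, and put conditions 2 and 4 into the pure part. The two variables in a condition of kind 4 belong to one chain. ∎

### 3.2 The Entailments $E_{k,N}$

Using Lemma 3.1, we add disjuncts for all violations of the following rules. Conditions on levels and bits are expanded by cases.

- **(R1)** The first record has level $0$. The last has level $k$ and $\mathit{end}=1$. From $r$ to $r+1$, the level stays the same or increases by one. If $\mathit{end}(r)=0$, both the level and the id stay the same.
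- **(R2)** A record of level $j$ has id at most $x_j$. If $r<r'$ have the same level and $\mathit{end}(r)=1$, their ids differ.
- **(R3)** The first record has id $1$. Every record of level $0$ has $\mathit{end}=1$. If its id is $i<N$, the next record has level $0$ and id $i+1$.

Note that a violation of the second part of (R2) is an equality, so it is a pattern.

A word obeying these rules splits into *blocks*, each finishing at a record with $\mathit{end}=1$. A block has a single level and a single id, and blocks of the same level have distinct ids. If $\beta_j$ is the number of blocks of level $j$, then
$$\beta_0=N,\qquad 1\le\beta_j\le x_j .$$

A record *opens* or *closes* a block or level if it is its first or last record. These properties can be tested on the record and one neighbor, or by its being first or last in the word.

Write $y\mathbin{\#_j}z$ if there are records $r<r'$ of level $j$ with $\mathit{end}(r)=1$ whose ids are $y,z$ in either order. This condition uses no disequality. It implies $y\ne z$. Conversely, **if $\beta_j=x_j$, then $y\mathbin{\#_j}z$ holds for all distinct $y,z\in[1,x_j]$**, since every number in this range is then the id of a block.

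Finally, for $1\le j\le k$, we add disjuncts for the patterns below. The records $r,r',v$ have level $j$, the record $u$ has level $j-1$, and $\#$ means $\#_{j-1}$.

- **(F1)** $\mathit{pos}(r)>x_{j-1}$.
- **(F2)** $r$ opens a block, $u$ opens its level, and $\mathit{pos}(r)\mathbin\#\mathit{id}(u)$.
- **(F3)** $\mathit{end}(r)=1$, $u$ closes its level, and $\mathit{pos}(r)\mathbin\#\mathit{id}(u)$.
- **(F4)** $\mathit{end}(r)=0$, $\mathit{end}(u)=1$, $\mathit{pos}(r)=\mathit{id}(u)$, and either $u$ closes its level or $\mathit{pos}(r+1)\mathbin\#\mathit{id}(u+1)$.
- **(F5)** $r$ opens a block and $\mathit{car}(r)=0$; or $\mathit{end}(r)=0$ and $\mathit{car}(r+1)\ne\mathit{bit}(r)\cdot\mathit{car}(r)$.
- **(F6)** $v$ opens its level, $\mathit{id}(r)=\mathit{id}(v)$, and $\mathit{bit}(r)=1$.
- **(F7)** $\mathit{end}(v)=1$, $v+1$ has level $j$, $\mathit{id}(r)=\mathit{id}(v)$, $\mathit{id}(r')=\mathit{id}(v+1)$, $\mathit{pos}(r)=\mathit{pos}(r')$, and $\mathit{bit}(r')\ne\mathit{bit}(r)\oplus\mathit{car}(r)$.
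- **(F8)** $r$ closes its level and $\mathit{bit}(r)\cdot\mathit{car}(r)=0$.

This completes $E_{k,N}$. It is local and has $O(k+N)$ disjuncts. Its counter-models are the lists whose words are sequences of records that obey (R1)–(R3) and avoid (F1)–(F8).

**Lemma 3.2.** The lexicographically least tuple $(x_1,\dots,x_k)$ at which $E_{k,N}$ has a counter-model is $(\exp_1(N),\dots,\exp_k(N))$. Every counter-model at this tuple has at least $\exp_k(N)$ cells.

*Proof.* We first show that, in any counter-model,
$$\beta_{j-1}=x_{j-1}=l\quad\text{implies}\quad\beta_j\ge2^l. \tag{1}$$
Let $a_1,\dots,a_l$ be the ids of the blocks of level $j-1$, in order. They enumerate $[1,l]$, so $\#$ is disequality on $[1,l]$.

Consider a block of level $j$. Its positions lie in $[1,l]$ by (F1). The first is $a_1$ by (F2), and the last is $a_l$ by (F3). By (F4), if a record other than the last has position $a_i$, then $i<l$ and the next position is $a_{i+1}$. So the positions are exactly $a_1,\dots,a_l$.

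Read the bits of the block as a number, least significant bit first. By (F5), each carry is the product of the preceding bits. Hence (F7) makes the next block of this level hold the successor modulo $2^l$. The first block holds $0$ by (F6), and the last holds $2^l-1$ by (F8). This proves (1).

Now suppose that $x_i=\exp_i(N)$ for all $i<j$. From (1) and $\beta_i\le x_i$, induction gives $\beta_i=x_i$ for $i<j$. Therefore $x_j\ge\beta_j\ge\exp_j(N)$. So no lexicographically smaller tuple has a counter-model, and the bound on the number of cells follows.

It remains to give a counter-model at the stated tuple. Take the $N$ records required by (R3). At each level $j\ge1$, take blocks with ids $1,\dots,\exp_j(N)$. Block $i$ has positions $1,\dots,\exp_{j-1}(N)$ and holds the number $i-1$, with the correct carries. This word obeys the rules. Since $\#$ implies disequality, it avoids all the patterns. ∎

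### 3.3 Lower Bound Theorem

**Theorem 3.3 (Lower Bound).** There is a constant $c$ with the following property. For all $k,N\ge1$, the entailment $E_{k,N}$ is local, has $k$ free variables, has at most $c$ quantified variables per disjunct, and has size polynomial in $k+N$. Moreover:

1. $K(E_{k,N})\ge\exp_k(N)$.
2. If $k\ge c$, every translation of $E_{k,N}$ has size at least $\exp_{k-c}(N)$.

*Proof.* Claim 1 follows from Lemma 3.2. For claim 2, let $\theta$ be a translation. By the same lemma,
$$\exists x_1\dots x_{k-1}\bigl(\neg\theta(\vec x)\land\forall\vec x'(\vec x'<_{\rm lex}\vec x\to\theta(\vec x'))\bigr)$$
defines the singleton $\{\exp_k(N)\}$. Its size is polynomial in $|\theta|+k$.

Eliminate its quantifiers. A quantifier-free formula in one variable is periodic above the largest absolute value of its constants. If it defines a finite set, that value therefore bounds the set. Hence $\exp_k(N)\le\exp_{c'}(|\theta|+k)$ for an absolute constant $c'$. For all sufficiently large $k$, this gives
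$$|\theta|\ge\exp_{k-c'}(N)-k\ge\exp_{k-c'-1}(N).\qquad∎$$

## 4. Separated Stores

This section prepares the upper bound. Fix a local entailment $E$ with free variables $x_1,\dots,x_k$, and let $n=|E|\ge2$. We identify a store with its values on these variables.

### 4.1 Landmarks and Tests

Eliminate quantifiers from the pure part of $\varphi$ and from the Presburger formulas with at most one quantified variable in (L2). Call the results the *arithmetic formulas*. Let $M\ge1$ be the product of their moduli.

A *form* is an affine function of $\vec x$ with rational coefficients. The *basic landmarks* are the following forms:

- $0$;
- the arguments of spatial atoms that contain no quantified variable;
- $t/a$, for each inequality $ay\le t(\vec x)$ with $a\ne0$ and $y$ quantified in an arithmetic formula.

The *length* of an array is its width plus one. A *landmark* is a basic landmark plus the total length of some set of array atoms of the succedent. Let $m$ be the number of landmarks, and let $Q$ be the least common denominator of their coefficients.

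Let $D(s)$ be the set of addresses of the points-to and array atoms of $\varphi$. Let the form $\delta$ be the total length of these atoms, so that $|D(s)|=\delta(s)$ whenever $\varphi$ has a model at $s$. Let $\sigma_i$ be the total length of the arrays of $\psi_i$. The *tests* are:

- $\lambda-\lambda'$ and $\lambda-\lambda'+u$, for landmarks $\lambda,\lambda'$ and widths $u$ in the succedent;
- the forms $\delta-\sigma_i$ and the variables $x_j$;
- $t$, for each inequality $t(\vec x)\ge0$ without quantified variables in an arithmetic formula.

The number of tests, their numerators and denominators, and $M$ and $Q$ are all elementary. We put $C=\exp_{c_0}(n)\ge4$, where the absolute constant $c_0$ is large enough for the estimates below.

A store $s$ is *$(T,G)$-separated* if no test $\ell$ satisfies $T<|\ell(s)|\le G$. A store $s'$ is a *$T$-stretch* of $s$ if:

- $s'\equiv s\pmod{MQ}$ in each coordinate;
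- each test with $|\ell(s)|\le T$ has the same value at $s'$;
- every other test keeps its sign and does not decrease in absolute value.

In particular, $s$ is a $T$-stretch of itself.

**Lemma 4.1.**

1. Let $H$ be nondecreasing with $H(T)\ge T$. Put $T_0=C$ and $T_{j+1}=C\cdot H(T_j)$. Every store is $(T_j,H(T_j))$-separated for some $j\le k$.
2. Let $T\ge1$. For every $G$, a $(T,CT)$-separated store has a $(T,G)$-separated $T$-stretch.

*Proof.* Let $Z$ be a set of tests whose absolute values at $s$ are at most $X$, where $X\ge1$. Apply Cramer's rule to a maximal subset of $Z$ with independent linear parts. This gives $b\in\mathbb Q^k$ such that
$$\ell(b)=\ell(s)\ \text{ for }\ell\in Z,\qquad|\ell(b)|\le CX\ \text{ for all tests }\ell. \tag{2}$$
In particular, a test whose linear part is spanned by those of $Z$ has absolute value at most $CX$ at $s$.

(1) Otherwise there are tests $\ell_0,\dots,\ell_k$ with $T_j<|\ell_j(s)|\le H(T_j)$. By the last observation, the linear part of $\ell_j$ is not spanned by those of $\ell_0,\dots,\ell_{j-1}$. This gives $k+1$ independent vectors in $\mathbb Q^k$, a contradiction.

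(2) Apply (2) to the set $Z$ of all tests with $|\ell(s)|\le T$. Along the direction $s-b$, the tests in $Z$ are constant. Every other test moves away from zero, because $|\ell(b)|\le CT<|\ell(s)|$. Take $s'=s+a(s-b)$ for a sufficiently large and sufficiently divisible integer $a$. Its coordinates are nonnegative because the variables are tests. ∎

### 4.2 Colors

For an integer $T\ge1$, put $\alpha=m(2T+1)$ and $L=2T+2\alpha+n$, and define
$$A_0(s)=\{a\in\mathbb N: |a-\lambda(s)|\le T\text{ for a basic landmark }\lambda\},$$
$$A(s)=A_0(s)\cup\{a\in D(s): |a-\lambda(s)|\le L\text{ for a landmark }\lambda\}.$$
Then $|A_0(s)|\le\alpha$ and $|A(s)|\le m(2L+1)$. Since $L$ is linear in $T$, our choice of $C$ gives
$$|A(s)|+n\le CT,\qquad 2L+M+3\le CT .$$

A *gap* is a maximal interval of $\mathbb N\setminus A(s)$. The *color* of $a\in\mathbb N$ is $a$ itself if $a\in A(s)$. Otherwise it is the pair consisting of the gap of $a$ and its residue modulo $M$.

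**Lemma 4.2.** Let $s$ be $(T,G)$-separated, with $G\ge CT$.

1. Each gap lies strictly on one side of every basic landmark, is contained in $D(s)$ or disjoint from it, and has at least $G-2L-1\ge M$ elements.
2. Let $s'$ be a $T$-stretch of $s$. There is an increasing bijection $\iota:A(s')\to A(s)$ that induces a bijection of gaps, and hence of colors. Numbers of corresponding colors compare alike with basic landmarks, agree on membership in $D$, and satisfy the same arithmetic formulas at their respective stores.
3. If $u$ is a width in the succedent and $p,\ p+u(s')\in A(s')$, then $\iota(p+u(s'))=\iota(p)+u(s)$.

*Proof.* (1) The ends of the points-to and array atoms of $\varphi$ are basic landmarks. Let $a\notin A(s)$.

If $a\notin D(s)$, take the nearest values $\lambda<a<\lambda'$ of basic landmarks, allowing $\lambda'=\infty$. No integer strictly between them is in $D(s)$. So the gap of $a$ consists of the integers in $(\lambda+T,\lambda'-T)$.

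If $a\in D(s)$, take the nearest values $\lambda<a<\lambda'$ of landmarks. All integers between them are in $D(s)$. So the gap consists of the integers in $(\lambda+L,\lambda'-L)$.

In both cases $\lambda'-\lambda>T$, and hence $\lambda'-\lambda>G$.

(2) On integers of the form $\lambda(s')+j$ with $|j|\le L+1$, put $\iota(\lambda(s')+j)=\lambda(s)+j$. A difference of two landmarks either has the same value at both stores, or has the same sign and absolute value greater than $2L+2$ at both. So $\iota$ is well defined and increasing, and it preserves comparisons with landmarks. It preserves residues because $M$ divides $\lambda(s')-\lambda(s)$.

It follows that $\iota$ maps $A(s')$ onto $A(s)$. Also $\iota(a+1)=\iota(a)+1$ for $a\in A(s')$, so the gaps and their first elements correspond. With (1), this gives the claims about landmarks and $D$. The truth of an arithmetic formula depends only on comparisons with basic landmarks, signs of tests, and residues modulo $M$.

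(3) Write $p=\lambda(s')+j$ and $p+u(s')=\lambda'(s')+j'$, with $|j|,|j'|\le L$. The test $\lambda-\lambda'+u$ has absolute value at most $2L$ at $s'$, so it has the same value at $s$. ∎

From now on we identify corresponding colors.

### 4.3 Arrays

In a model of $\varphi$ at $s$, call a cell *named* if its address is in $A(s)$, *mute* if its address is in $D(s)\setminus A(s)$, and *inner* otherwise. Mute cells belong to arrays of $\varphi$, and inner cells belong to lists of $\varphi$.

The model is *quiet* if every mute cell holds $(0,0)$ and every inner cell is *isolated*, meaning that the two adjacent addresses are unallocated. A *match* of a disjunct consists of values for its quantified variables and a partition of the heap among its atoms that make it true.

**Lemma 4.3.** Let $s$ be $(T,CT)$-separated, and let $h$ be a quiet model of $\varphi$ at $s$. In every match of a disjunct $\psi_i$:

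1. every mute cell belongs to an array atom;
2. every array atom has both ends in $A(s)$ or consists of a single inner cell.

*Proof.* Let $\gamma$ count the cells of $D(s)$ outside the arrays of the match. Let $\varepsilon$ count the cells outside $D(s)$ inside these arrays. Then $(\delta-\sigma_i)(s)=\gamma-\varepsilon$.

A mute cell outside the arrays is the last cell of its atom, because its first field is $0$. So $\gamma\le|A(s)|+n$. An inner cell in an array is the whole array, so $\varepsilon\le|A_0(s)|+n$. Hence $|\gamma-\varepsilon|\le CT$. Separation now gives $|\gamma-\varepsilon|\le T$, and thus $\gamma\le T+\alpha+n$.

Let $I$ be a maximal interval of allocated addresses that meets $D(s)$. It has no inner cell, so $I\subseteq D(s)\cup A_0(s)$. Its left end $a$ belongs to $A_0(s)$: if $a\in D(s)$, it is the left end of an atom of $\varphi$. At most $\gamma+\alpha$ cells of $I$ lie outside the arrays of the match.

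Let $p\in I$ be such a cell, or an end of one of these arrays. Then $p-a$ differs from a sum of array lengths by at most $\gamma+\alpha$. So $p$ is within $T+\gamma+\alpha\le L$ of a landmark, and therefore $p\in A(s)$.

This proves claim 1, and claim 2 for arrays that meet $D(s)$. Any other array consists of named cells or is a single inner cell. ∎

## 5. Unroll Collapse for Local Entailments

This section shortens the lists of a counter-model. As in [9], we replace long lists by short ones at fresh addresses, and show that the list atoms of any match absorb the difference. Here the short lists must also retain everything that a disjunct can observe. Put $F(T)=2^{T^C}$.

**Proposition 5.1 (Unroll Collapse).** Let $T\ge C$, let $s$ be $(T,CT)$-separated, and let $s'$ be a $(T,F(T))$-separated $T$-stretch of $s$. If $E$ has a counter-model at $s$, then it has one of depth at most $F(T)$ at $s$ or at $s'$.

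*Proof.* Let $h$ be a counter-model at $s$, with a fixed partition among the atoms of $\varphi$. Write $A=A(s)$. If $h$ has at most $n$ inner cells, its depth is at most $|A|+n\le F(T)$. So assume that it has more.

A *run* is a maximal sequence of consecutive inner cells in one list atom. The first cell of a list is named, so each run follows a named cell. Hence there are at most $|A|$ runs. Let $B$ consist of $A$, the entries of the named cells, and the entries of the last $n$ cells of each run (all its cells, if it is shorter). Then $|B|\le(3n+3)|A|$.

**Step 1: words for runs.** The *window* of a cell in a run consists of that cell and the $n-1$ preceding cells of the run, or as many as exist. The *letter* of the cell records the length of its window, the colors of the entries in the window, and the order type of these entries together with the elements of $B$.

Call a word of such letters *coherent* if its $i$-th window has length $\min(i,n)$ and consecutive letters agree on the cells they share. The word of a run is coherent.

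A coherent word has a *free realization* over $\mathbb Q$. Keep $B$ fixed, and choose the entries from left to right as the letters prescribe. Unless the current letter declares an entry equal to an element of $B$ or to an entry already chosen, give it a value outside $B$ that was never used before. This is possible because $\mathbb Q$ is dense and unbounded. Each value inherits a color from the letters. The construction has two properties.

- **(a)** A value outside $B$ is copied only within a window. So if it occurs in two windows, it occurs in all windows between them. If it occurs in two consecutive windows, it occurs in a cell they share.
- **(b)** For the word of a run of $h$, entries that are equal in the free realization are equal in $h$.

**Step 2: shortening.** The *link* between positions $i<j$ of a coherent word records:

- the two letters, and whether $j=i+1$;
- which entries of window $i$ equal which entries of window $j$ in the free realization;
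- whether every cell at a position in $(i,j]$ has the address of its predecessor as its second field.

By (a), the link between adjacent positions is determined by their letters. Also by (a), for $i<j<l$, the links of $(i,j)$ and $(j,l)$ determine the link of $(i,l)$.

Let $q=3n+2$. The *profile* of a word of length at least two is the set of sequences of links along at most $q$ increasing positions that begin at its first position and end at its last. The profile of a word extended by one letter is determined by the old profile and that letter. Indeed, each new sequence comes from an old one by appending the new adjacent link, or by composing the last link with it.

Consequently, if two prefixes have the same profile, deleting the part between their ends leaves a coherent word with an unchanged profile. We shorten the word of each run in this way until its length is at most one more than the number of profiles. Words of length one are kept.

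For an elementary $C_1$ independent of $C$, there are at most $(C_1T)^{C_1}$ sequences of links of the relevant lengths. So there are at most $2^{(C_1T)^{C_1}}$ profiles.

**Step 3: the new heap.** Realize all the shortened words freely, using different new values for different runs. Let $V$ consist of $B$ and all these values. Since $T\ge C$ and $C$ is large, the total length of the words plus $|A|$ is at most $F(T)$, and
$$2M(|V|+2)\le F(T)-2L-1 .$$
By Lemma 4.2(1) for $s'$, there is a strictly increasing map $\rho:V\to\mathbb N$ that sends each value to a number of the same color at $s'$. We choose it so that images outside $A(s')$ are at distance at least two from each other and from $A(s')$.

Define $h'$ by applying $\rho$ to the entries of the named cells of $h$ and of the realized words, and by putting $(0,0)$ at every address of $D(s')\setminus A(s')$. We will check that these addresses are distinct, using the following property.

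> **Transfer.** Mark at most $q$ cells in each new run, including its first and last cells. There is an injection $\pi$ from the named and marked cells of $h'$ to cells of $h$. It sends named cells to their originals. Within each run it preserves order, first and last cells, letters and links. There is also a color-preserving function $f:\mathbb N\to\mathbb N$ with $f(\rho(b))=b$ for $b\in B$ that sends the entries of each named or marked cell $d$ to the entries of $\pi(d)$.

Equality of profiles gives $\pi$. To see that $f$ is well defined, note that a letter records which entries are elements of $B$. Two equal entries outside $\rho(B)$ lie in the same run, and their equality is recorded by a letter or a link. By (b), the corresponding entries of $h$ are equal. On all remaining numbers, let $f$ take any value of the right color; such a value exists by Lemma 4.2(1).

Apply Transfer to any two named or inner cells. Their images have distinct addresses, so they have distinct addresses too. Inner addresses lie in gaps disjoint from $D(s')$, so $h'$ is a heap.

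We have $s',h'\models\varphi$. Lemma 4.2 handles the pure part and the points-to and array atoms. For list atoms, the letters record the forward and backward pointers within each run. The first and last letters record the values that connect the run to the rest of its list, since these values lie in $B$.

By construction, $h'$ is quiet and has depth at most $F(T)$. A run of length $l$ keeps at least $\min(l,q)$ cells, so $h'$ has more than $n$ inner cells.

**Step 4: $h'$ is a counter-model.** Suppose that $\psi_i$ has a match in $(s',h')$. More than $n$ isolated cells cannot be covered by at most $n$ points-to and array atoms. So $\psi_i$ has a list atom and satisfies (L1) and (L2).

Mark the first and last cells of each run. Also mark each inner cell that is first or last in an atom of the match, and the successor in its run of each such last cell. Each run receives at most $q$ marks. Take $\pi$ and $f$ from Transfer.

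Let $d,d'$ be successive marked cells of a run, with unmarked cells between them. Neither $d$ nor any of these unmarked cells is last in its atom. By Lemma 4.3(2), they belong to list atoms. Hence all cells from $d$ to $d'$ are consecutive cells of one list atom.

We now define a match in $(s,h)$. Apply $f$ to the values of the quantified variables. By (L1), this applies $f$ to every spatial argument except possibly the right ends of arrays. Distribute the cells of $h$ as follows.

- Give $\pi(d)$ to the atom of $d$.
- For successive marked cells $d,d'$, give the cells between $\pi(d)$ and $\pi(d')$ to the atom containing the cells between $d$ and $d'$. One of these two sets is empty exactly when the other is.
- Give each gap inside $D(s)$ to the array that covers the corresponding gap at $s'$. By Lemma 4.3, a single array covers it.

This partitions $h$. We check each part of $\psi_i$.

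*Points-to and list atoms.* These contain no mute cell. The conditions at their ends, and those between consecutive named or marked cells, are equalities. So $f$ preserves them, as it does the equalities required by empty lists. A substituted part of a run has the correct forward pointers. If the atom is a dll, the last component of the link ensures the backward pointers as well.

*Array atoms.* Suppose that an array is a single inner cell. Its width is a test with value $0$ at $s'$, and hence at $s$. So the atom holds at the image of that cell. Otherwise both ends lie in $A(s')$, where $f=\iota$. The array then consists of named cells and whole gaps inside $D(s')$. By Lemma 4.2(3), its interval at $s$ consists of exactly the corresponding cells and gaps.

*Pure part.* The arithmetic formulas keep their truth values because $f$ preserves colors. Consider a comparison between two variables of a chain. All cells of the chain are named or marked.

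If both values lie in $\rho(B)$, the comparison is preserved because $\rho$ is strictly increasing. If exactly one does, the comparison is recorded in the letter of a marked cell. Otherwise the values are entries of inner cells $d,d'$, where $d$ comes no later than $d'$ in the chain. The cell $d$ is not among the last $n$ cells of its run, since the last letter puts all their entries in $\rho(B)$. The chain has at most $n$ atoms, so it follows this run from $d$ to $d'$, and $d$ lies in the window of $d'$. Since $\pi$ preserves adjacency and the letter of $d'$, it preserves the comparison.

Thus $s,h\models\psi_i$, contradicting the choice of $h$. ∎

## 6. Translation and Decidability

This section combines the preceding results. We first treat antecedents without lists.

**Lemma 6.1.** For a local entailment with a list-free antecedent, a translation can be computed in elementary time.

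*Proof.* Let $h$ be a counter-model at $s$. By Lemma 4.1(1) with $H(T)=CT$, the store is $(T,CT)$-separated for some $T\le C^{2k+1}$. Overwrite every mute cell with $(0,0)$. There are no inner cells, so the result is a quiet model of $\varphi$. It is still a counter-model: by Lemma 4.3, any match would cover all changed cells by arrays, and would therefore be a match in $h$.

So it suffices to consider heaps with domain $D(s)$ in which all but at most $R=C^{2k+2}$ cells hold $(0,0)$. The graph of such a heap is Presburger-definable from $\vec x$ and $3R$ further variables for the exceptional cells. Every list segment in it has at most $R+1$ cells.

Unfold the lists of the succedent up to that length. Satisfaction of $\varphi$ and of each $\psi_i$ then becomes a Presburger formula. It states that the pure part holds, that the arrays are nonempty, that the atoms partition the domain, and that the points-to atoms agree with the graph. Quantifying over the exceptional cells expresses the existence of a counter-model. The negation is the required translation. ∎

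**Theorem 6.2 (Upper Bound).** There is a constant $c$ such that every local entailment $E$ with $k$ free variables satisfies $K(E)\le\exp_{k+c}(|E|)$ and has a translation computable in time $\exp_{k+c}(|E|)$.

*Proof.* Apply Lemma 4.1(1) with $H=F$, and then Proposition 5.1 with $s'=s$. This gives $K(E)\le K:=F(T_k)$. Put $U_j=T_j^{C+2}$. Since $T_j\ge C\ge4$,
$$U_{j+1}=\bigl(C\,2^{T_j^C}\bigr)^{C+2}\le2^{2(C+2)T_j^C}\le2^{U_j}.$$
Hence $K\le2^{U_k}\le\exp_{k+1}(C^{C+2})$, and $C^{C+2}$ is elementary.

For the translation, unfold the lists of $\varphi$ to all combinations of lengths at most $K$, using fresh variables. The resulting entailments are local and have list-free antecedents. Translate them by Lemma 6.1, quantify the fresh variables universally, and take the conjunction. The time needed is elementary in $|E|+K$. ∎

Theorem 3.3 shows that the height of both bounds is optimal up to an additive constant. The tower disappears if we ask only whether a counter-model exists at some store.

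**Theorem 6.3 (Decidability).** Validity of local entailments is decidable in elementary time.

*Proof.* Suppose that $E$ has a counter-model at $s$. By Lemma 4.1(1), $s$ is $(T,CT)$-separated for some $T$ with $C\le T\le C^{2k+1}$. By Lemma 4.1(2), it has a $(T,F(T))$-separated $T$-stretch. Proposition 5.1 then gives a counter-model, possibly at another store, of depth at most $F(C^{2k+1})$. This bound is elementary.

So $E$ is valid exactly when all its unfoldings up to this depth are valid. Translate these by Lemma 6.1, and decide the universal closures by quantifier elimination. ∎

## 7. Conclusion

Both methods of Kimura and Tatsuta extend to local entailments, in which arrays, lists and existential quantifiers occur together. The price is a tower of exponentials whose height is the number of free variables, up to an additive constant. No unroll collapse that is uniform in added pure assumptions avoids this price, and neither does any Presburger translation that is correct for each store. An elementary decision procedure is obtained by changing the store as well as the heap. The exact complexity of validity for local entailments remains open.
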